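\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp inequality for $\ell_p$ quasi-norm and $\ell_q$-norm of multiway arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $0<p\le1<q$, the gap between the normalized $\ell_q$-norm and $\ell_p$ quasi-norm of a vector is at most a known constant $c_{p,q}$ times its range. For an array, we replace the range by twice the largest standard deviation under product weights. This quantity exceeds neither the range nor the Euclidean norm of the ranges along the axes. We determine exactly when the constant $c_{p,q}$ survives this replacement, and we find the best constant for all exponents. In particular, the Cai--Wang--Xu inequality extends to any number of axes with its constant $1/4$ unchanged.
\end{abstract}

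\section{Introduction}

A sparse signal can be reconstructed from few linear measurements by $\ell_p$-minimization with $0<p\le1$ \cite{Do,Ch}. Error bounds for this method rest on comparisons between $\ell_p$ and $\ell_2$. For a signal $x$ with $n$ entries, write
\[
\|x\|_{\bar p}=n^{-1/p}\|x\|_p,\qquad \Delta(x)=\max_i|x_i|-\min_i|x_i| .
\]
In 2010, Cai, Wang and Xu \cite{CWX} proved that $\|x\|_{\bar2}-\|x\|_{\bar1}\le\Delta(x)/4$. In 2023, Zhang \cite{Zh} extended this to $0<p\le1<q$:
\begin{equation}\label{zh}
0\le\|x\|_{\bar q}-\|x\|_{\bar p}\le c_{p,q}\,\Delta(x),\qquad
c_{p,q}=\Big(1-\frac pq\Big)\Big(\frac pq\Big)^{\frac p{q-p}} .
\end{equation}
A nonconstant $|x|$ gives equality exactly when its nonzero entries are equal and make up the fraction
\[
a=(p/q)^{pq/(q-p)}
\]
of all entries.

Many signals are arrays, indexed by a finite product $\Omega_1\times\dots\times\Omega_d$. The range ignores this structure. For example, $x_i=i_1+\dots+i_d$ on $\{0,1\}^d$ has range $d$, although its typical fluctuation is of order $\sqrt d$. Can the range in (\ref{zh}) be replaced by a quantity that adds in squares over the axes, at no cost in the constant?

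The range of a vector is twice the largest standard deviation that can be obtained by weighting its entries. For an array, we allow only product weights, that is, probability measures $P=P_1\otimes\dots\otimes P_d$, and define the \emph{spread}
\[
v(x)=2\max_P\sqrt{\Var_P|x|}.
\]
Thus $v=\Delta$ when $d=1$. Let $\Delta_j(i)$ be the range of $|x|$ on the line through $i$ parallel to the $j$th axis. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by the sum over $j$ of the expected variances on these lines. Hence
\begin{equation}\label{es}
v(x)\le\min\{\Delta(x),\sigma(x)\},\qquad
\sigma(x)=\max_i\Big(\sum_{j=1}^d\Delta_j(i)^2\Big)^{1/2}.
\end{equation}

In this letter, we find all exponents for which (\ref{zh}) holds with $v$ in place of $\Delta$, and the best constant for the remaining ones. One consequence is the sharp inequality
\begin{equation}\label{tensor}
0\le\|x\|_2-n^{1/2-1/p}\|x\|_p\le c_{p,2}\sqrt n\;\sigma(x),\qquad 0.317\le p\le1,
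\end{equation}
for arrays of every shape. For $p=1$ the constant is $1/4$, whereas the Efron--Stein and triangle inequalities give $1/2$.

Our methods are closest to work on BMO, where the variance is maximized over intervals. Sharp moment inequalities in that setting were obtained with Bellman functions in \cite{SV,SVZ,VZZ}, and \cite{SlZ} transfers such estimates to heat and Poisson averages. Our extremal laws, built from atoms and exponential tails, are modelled on the optimizers in \cite{SV,SVZ}. Lemma 4 adapts to product weights the homogenization of Stolyarov and Zatitskiy \cite{StZ}, an idea they attribute to Nazarov. None of these results is assumed below.

\section{Norm inequality for arrays}

Throughout, $0<p\le1<q$, and $\E x$ is the average of the entries of $x$. Our upper bounds use only that the uniform weight is a product weight, so they hold for every product weight. Let $Z$ be an exponential random variable with mean $1/2$, and put
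\[
J(s)=\E(1+Z)^s-s,\qquad
K_{p,q}=\sup_{v(x)>0}\frac{\|x\|_{\bar q}-\|x\|_{\bar p}}{v(x)},
\]
where the supremum runs over arrays of all shapes.

We begin with three lemmas for the upper bounds. The first is an analogue of the Bhatia--Davis inequality \cite{BD}, which gives $\E x^2\le\E x$ when $0\le x\le1$. Here the entries may be arbitrarily large.

\medskip\noindent\textbf{Lemma 1}
Let $x\ge0$ and $v(x)\le1$. If $\E x\le1/2$ or $\E x^2\le1/2$, then $\E x^2\le\E x$.

\medskip\noindent\textbf{[Proof]}
Suppose that $\E x^2>\E x$. Under either hypothesis we then have $\E x\le1/2$. The function
\[
D(P)=\E_P(x^2-x)
\]
is affine in each factor of $P$. Starting from the uniform weight, we can therefore move $P_1$ along a segment to a point mass without decreasing $D$, and then do the same with $P_2,\dots,P_d$. This gives a continuous path of product weights on which $D>0$. It ends at a point mass at some $i$ with $x_i>1$. So $\E_Px=1/2$ somewhere on the path. At that point $\Var_Px=D(P)+1/4>1/4$, a contradiction. $\square$

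\medskip
For $x\ge0$, write $\mu=\E x$ and
\[
G(t)=\E(x-t)_+^2,\qquad H(t)=\E(t-x)_+^2 .
\]
Let $h(t)=t^2$ for $0<t\le1$ and $h(t)=e^{2(t-1)}$ for $t\ge1$.

\medskip\noindent\textbf{Lemma 2}
Let $x\ge0$, $v(x)\le1$ and $m=(\mu-1/2)_+$. Then $e^{2t}G(t)$ is nonincreasing on $[m,\infty)$, and $H/h$ is nondecreasing on $(0,m+1]$.

\medskip\noindent\textbf{[Proof]}
A $1$-Lipschitz map does not increase variances, so $(x-t)_+$ and $(t-x)_+$ have spread at most $1$. For $t\ge m$ we have $G(t)\le\E(x-\mu+1/2)^2\le1/2$. Lemma 1 gives
\[
G(t)\le\E(x-t)_+=-G'(t)/2 .
\]
In the same way, $H\le H'/2$ for $1<t\le\mu+1/2$. For $t\le1$, the bound $(t-x)_+\le t$ gives $H\le tH'/2$. $\square$

\medskip\noindent\textbf{Lemma 3}
Suppose that $J(q)\le J(p)$. Then $p+q\le3$. If $x\ge0$, $v(x)\le1$ and $\E x^2\le\E x$, then
\[
\E x\le\E x^p,\qquad \E x^q\le\E x^p .
\]
For $(p,q)\ne(1,2)$, equality in the second inequality forces all entries to be $0$ or $1$.

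\medskip\noindent\textbf{[Proof]}
The convex function $t^{p-1}$ lies above its tangent at $1$. Thus $t^p\ge t+(1-p)(t-t^2)$, which gives the first inequality. Put
\[
r(t)=t^q-t^p-(q-p)(t^2-t).
\]
We show that $\E r(x)\le0$, and that $r<0$ on $(0,1)$ unless $(p,q)=(1,2)$. If $q\le2$, both claims follow by also comparing the concave function $t^{q-1}$ with its tangent at $1$.

Let $q>2$. We have $r(1)=r'(1)=0$ and $r''(1)=(q-p)(p+q-3)$. The function
\[
r'''(t)=q(q-1)(q-2)t^{q-3}-p(1-p)(2-p)t^{p-3}
\]
changes sign at most once, from negative to positive. With the signed measure $\rho=r''(1)\delta_1+r'''(t)\,dt$ on $[1,\infty)$, Taylor's formula reads
\[
r(s)=\frac12\int(s-t)_+^2\,d\rho(t),\qquad s\ge1 .
\]
Taking $s=1+Z$ and averaging, we get
\begin{equation}\label{rho}
\frac14\int e^{-2(t-1)}\,d\rho(t)=\E r(1+Z)=J(q)-J(p)\le0 .
\end{equation}
If $p+q>3$, then $r''(1)>0$ and $q(q-1)(q-2)>(3-p)(2-p)(1-p)$, so $r'''(1)>0$. Then $\rho$ is positive, contradicting (\ref{rho}).

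Hence $p+q\le3$, and there is $z\ge1$ with $\rho\le0$ on $[1,z]$ and $\rho\ge0$ on $(z,\infty)$. Since $\mu^2\le\E x^2\le\mu$, we have $\mu\le1$, so Lemma 2 applies on $[1,\infty)$. It gives
\[
\E\big[r(x)1_{x\ge1}\big]=\frac12\int G\,d\rho\le\frac12G(z)\int e^{-2(t-z)}\,d\rho(t)\le0 .
\]
For $0<t<1$, the function $s\mapsto t^s$ is decreasing and strictly convex. The interval $[p,q]$ is longer than $[1,2]$ and has midpoint at most $3/2$. So the average of $t^s$ over $[p,q]$ exceeds its average over $[1,2]$. This says that $(t^p-t^q)/(q-p)>t-t^2$, or $r(t)<0$. Both claims follow.

Finally,
\[
\E x^q-\E x^p=\E r(x)+(q-p)\E(x^2-x)\le0 .
\]
For $(p,q)\ne(1,2)$, equality requires that $\E(x^2-x)=0$ and that no entry lie in $(0,1)$. All entries are then $0$ or $1$. $\square$

\medskip
The next two lemmas construct arrays for the lower bounds. A \emph{law} is a probability measure on $\mathbb R$ with all moments finite. Laws converge when the integrals of all continuous functions of polynomial growth converge. We write $\|\nu\|_s=(\int|t|^s\,d\nu)^{1/s}$, and we say that $\nu$ \emph{fits} $m$ if
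\[
\int(t-m)(t-m-1)\,d\nu\le0 .
\]
Such a law has variance at most $\int(t-m-1/2)^2\,d\nu\le1/4$.

Let $\mathcal D$ be the family of random variables $c+s(S+U)$. Here $c\in\mathbb R$, $s>0$, $S$ is a finite sum of independent $\{0,1\}$-valued variables, and $U$ is uniform on $[0,1]$ and independent of $S$. For a bounded $1$-periodic Borel function $F$, put
\[
V(F)=\sup_{T\in\mathcal D}\Var F(T).
\]
The law of $F$ means the law of $F(U)$. Call $\nu$ \emph{admissible} if, for every $\eta>0$, it is a limit of laws of such functions with $V(F)\le1/4+\eta$. Point masses are admissible. Limits, translates and reflections of admissible laws are admissible.

\medskip\noindent\textbf{Lemma 4}
(1) If $\nu$ is admissible, then $K_{p,q}\ge\|\nu\|_q-\|\nu\|_p$.

(2) If two admissible laws fit the same $m$, then all their mixtures are admissible.

\medskip\noindent\textbf{[Proof]}
(1) Given $F$ and positive integers $M,d$, define
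\[
x_i=\int_0^1F\Big(\frac{i_1+\dots+i_d+t}{M}\Big)\,dt,\qquad i\in\{0,1\}^d .
\]
Under any product weight, $x$ is a conditional expectation of $F((S+U)/M)$, where $S=i_1+\dots+i_d$. Hence $v(x)^2\le4V(F)$. Under the uniform weight, $S$ becomes equidistributed modulo $M$ as $d\to\infty$. The averages of $F$ over cells of length $1/M$ converge boundedly and in $L^1$ to $F$ as $M\to\infty$. So the law of $x$ can be made arbitrarily close to that of $F$, and (1) follows.

(2) Let $F_0,F_1$ be bounded $1$-periodic Borel functions with laws $\nu_0,\nu_1$, and let $0<w<1$. Put $I_0=(0,1-w)$ and $I_1=(1-w,1)$. On $I_j=(t_-,t_+)$, set
\[
\psi(t)=\log\frac{t-t_-}{t_+-t},\qquad F^N(t)=F_j(N\psi(t)),
\]
and extend both functions periodically. Let $V_*$ be the largest variance of a mixture of $\nu_0$ and $\nu_1$. We claim that the law of $F^N$ tends to $(1-w)\nu_0+w\nu_1$, and that
\begin{equation}\label{glue}
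\limsup_{N\to\infty}V(F^N)\le\max\{V(F_0),V(F_1),V_*\}.
\end{equation}
Applying the claim to approximants of the two given laws proves (2).

Let $e(t)$ be the distance from $t$ to $\{0,1-w\}+\mathbb Z$. For continuous $\phi$, put $g_N=\phi(F^N)-\int\phi\,d\nu_j$ on $I_j+\mathbb Z$. The function $\phi(F_j)-\int\phi\,d\nu_j$ has a bounded primitive. Also, $1/\psi'$ is unimodal on $I_j$ and is at most $e$. Integration by parts gives
\[
\Big|\int_Ig_N\Big|\le\frac CN\sup_Ie
\]
for every subinterval $I$ of a translate of $I_j$. An arbitrary interval splits into whole translates and at most two partial ones, so
\begin{equation}\label{osc}
\Big|\int_Ig_N\Big|\le\frac CN\Big(|I|+2\sup_Ie\Big).
\end{equation}
Taking $I=[0,1]$ proves the convergence of the laws.

Next, the members of $\mathcal D$ with mean $0$ and variance $1$ are precompact in total variation. Indeed, the law of $S$ is log-concave, so $S+U$ has a unimodal density. With $\tau^2=\Var S$, Fourier inversion bounds this density by
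\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\tau^2\sin^2(t/2)}\,dt\le\frac{C}{1+\tau}.
\]
Since $\Var(S+U)=\tau^2+1/12$, the standardized densities are unimodal, uniformly bounded and tight. Helly's selection theorem gives precompactness in $L^1$.

To prove (\ref{glue}), consider any sequence $T_N=c_N+s_NX_N$ in $\mathcal D$, with $X_N$ standardized. Passing to a subsequence, we may assume that $X_N\to X$ in total variation and that one of the following cases holds.

\emph{Case 1: $s_N=o(e(c_N))$.} We may assume that $c_N\in I_j+\mathbb Z$ for a fixed $j$. Since $\psi'(t)=1/(t-t_-)+1/(t_+-t)$ on $I_j$, the maps
\[
\chi_N(t)=\frac{\psi(c_N+s_Nt)-\psi(c_N)}{s_N\psi'(c_N)}
\]
tend to the identity in $C^1$ on compact sets. Approximating the density of $X$ by continuous functions of compact support shows that $\chi_N(X_N)\to X$ in total variation. Hence the law of $F^N(T_N)$ is within $o(1)$, in total variation, of the law of
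\[
F_j\big(N\psi(c_N)+Ns_N\psi'(c_N)X_N\big).
\]
Its variance is therefore at most $V(F_j)+o(1)$.

\emph{Case 2: $e(c_N)=O(s_N)$.} By (\ref{osc}), the integral of $t\mapsto g_N(c_N+s_Nt)$ over any fixed bounded interval tends to $0$. Approximating the density of $X$ by step functions gives $\E g_N(T_N)\to0$. Take $\phi(t)=t$ and $\phi(t)=t^2$. The first two moments of $F^N(T_N)$ are then within $o(1)$ of those of the mixture of $\nu_0,\nu_1$ with weights $\Pr(T_N\in I_j+\mathbb Z)$. Its variance is at most $V_*+o(1)$.

This proves (\ref{glue}). $\square$

\medskip
Let $R_u$ be the law of $u+Z$. For $0\le u\le1$, put
\[
L_u=\delta_0,\qquad W_u=u\delta_u+(1-u)R_u .
\]
For $u>1$, let $L_u$ have density $2e^{-2(u-t)}$ on $(1,u)$ and atoms of mass $\frac12e^{-2(u-1)}$ at $0$ and at $1$. This law has mean $u-1/2$ and variance $1/4$.

\medskip\noindent\textbf{Lemma 5}
The laws $L_u$, $R_u$ and $W_u$ are admissible. They fit $u-1$, $u$ and $0$, respectively.

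\medskip\noindent\textbf{[Proof]}
The fitting statements follow from the first two moments. For $W_u$, both moments equal $(1+u)/2$.

Let $0<\varepsilon<1$, and let $Y_0$ be $\{0,1\}$-valued with mean $(1-\varepsilon)/2$. Let $Y_k$ equal $\varepsilon+Y_{k-1}$ with probability $(1-\varepsilon)/(1+\varepsilon)$, independently of $Y_{k-1}$, and let it equal $0$ otherwise. By induction,
\[
\E Y_k=\E Y_k^2=\frac{1-\varepsilon}2,\qquad
\E(\varepsilon+Y_k)=\E(\varepsilon+Y_k)^2=\frac{1+\varepsilon}2 .
\]
Thus every step, including the definition of $Y_0$, mixes two laws that fit $0$. By Lemma 4, each $Y_k$ has an admissible law.

Take $\varepsilon=b/k$ and let $k\to\infty$. The limit is the law of a variable $Y^{(b)}$ that equals $Z$ when $Z<b$, and otherwise equals $b$ or $b+1$ with equal probabilities. For $u>1$, the law of $u-Y^{(u-1)}$ is $L_u$. The law of $u+Y^{(b)}$ tends to $R_u$ as $b\to\infty$. Finally, $W_u$ is a mixture of two admissible laws that fit $u$. $\square$

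\medskip\noindent\textbf{Theorem 1}
Let $0<p\le1<q$. The inequality
\begin{equation}\label{main}
0\le\|x\|_q-n^{1/q-1/p}\|x\|_p\le n^{1/q}c_{p,q}\,v(x)
\end{equation}
holds for all arrays if and only if
\begin{equation}\label{cond}
\Big(\frac pq\Big)^{\frac{pq}{q-p}}\le\frac12\qquad\text{and}\qquad J(q)\le J(p).
\end{equation}
Under (\ref{cond}), the upper bound is attained exactly when $|x|$ is constant, or $x$ has $an$ nonzero entries, all of the same modulus.

\medskip\noindent\textbf{[Proof]}
The lower bound is the power mean inequality. The function
\[
l(t)=t^{1/q}-t^{1/p}
\]
increases strictly on $[0,a]$ and decreases strictly afterwards. We have $l(a)=c_{p,q}$ and $a^{1/q}/q=a^{1/p}/p$.

(1) Sufficiency.

We may assume that $x\ge0$ and $v(x)=1$. If $\mu\le1/2$, Lemmas 1 and 3 give
\begin{equation}\label{small}
\|x\|_{\bar q}-\|x\|_{\bar p}\le l(\E x^p)\le c_{p,q}.
\end{equation}
If $\mu>1/2$, put
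\[
b=\frac{4\mu^2}{1+4\mu^2}\in\Big(\frac12,1\Big),\qquad
A=\mu+\frac1{4\mu}=\frac1{2\sqrt{b(1-b)}}>1 .
\]
The array $y=x/A$ has $v(y)\le1$ and $\E y^2\le(\mu^2+1/4)/A^2=b=\E y$. Since $b>a$, Lemma 3 gives
\begin{equation}\label{large}
\|x\|_{\bar q}-\|x\|_{\bar p}\le A\,l(\E y^p)\le\frac{l(b)}{2\sqrt{b(1-b)}} .
\end{equation}

We show that the last quotient decreases strictly on $[1/2,1)$. Put $b=e^{-s}$, $\gamma=1/p-1/q$ and $k_\gamma(s)=\gamma/(e^{\gamma s}-1)$. The logarithmic derivative of the quotient with respect to $s$ is
\[
f(s)=k_\gamma(s)-\frac1q-\frac{k_1(s)-1}2 .
\]
Since $l'(1/2)\le0$, we have $f(\log2)=\gamma/(2^\gamma-1)-1/q\ge0$. Lemma 3 gives $q<3$, and hence $\gamma<4$. For $0<s\le\log2$,
\[
-k_\gamma'(s)=\frac{\gamma^2}{4\sinh^2(\gamma s/2)}\ge\frac4{\sinh^22s}
=\frac{-k_1'(s)}{\cosh^2(s/2)\cosh^2s}\ge-\frac{128}{225}\,k_1'(s).
\]
As $128/225>1/2$, we get $f'<0$, so $f>0$ on $(0,\log2)$. Therefore the right side of (\ref{large}) is strictly less than $l(1/2)\le c_{p,q}$.

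(2) The equality cases.

By (1), equality with $v(x)=1$ requires $\mu\le1/2$ and $\E x^q=\E x^p=a$. If $(p,q)\ne(1,2)$, Lemma 3 shows that all entries are $0$ or $1$.

If $(p,q)=(1,2)$, then $\mu=1/4$, and the function $D$ from Lemma 1 vanishes at the uniform weight. By Lemma 1, $D\le0$ at all nearby product weights. In affine coordinates on the factors, $D$ is a polynomial of degree at most one in each variable, so it is harmonic. The maximum principle gives $D\equiv0$, and again all entries are $0$ or $1$.

Conversely, a nonconstant array of zeros and ones has two different entries on some line parallel to an axis. Its spread is therefore $1$, and it gives equality if its mean is $a$.

(3) Necessity.

Suppose that $a>1/2$. The law $B=(1-a)\delta_0+a\delta_1$ is admissible, and both $B$ and $\delta_{2a}$ fit $2a-1$. So $\nu=(1-\eta)B+\eta\delta_{2a}$ is admissible. At $\eta=0$, the gap $\|\nu\|_q-\|\nu\|_p$ equals $c_{p,q}$ and has derivative
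\[
\frac{a^{1/q-1}}q\big((2a)^q-(2a)^p\big)>0 .
\]
Lemma 4 gives $K_{p,q}>c_{p,q}$.

Suppose that $J(q)>J(p)$. The law $\nu=(1-a)\delta_0+aW_u$ is admissible, because both components fit $0$. The $s$th moment of $W_u$ is
\[
u^{s+1}+(1-u)\E(u+Z)^s .
\]
At $u=1$ it equals $1$ and has derivative $1-J(s)$. So at $u=1$ the gap of $\nu$ equals $c_{p,q}$ and has derivative
\[
\frac{a^{1/q}}q\big(J(p)-J(q)\big)<0 .
\]
Taking $u$ slightly below $1$ gives $K_{p,q}>c_{p,q}$. $\square$

\medskip
To find the best constant when (\ref{cond}) fails, we need a two-parameter family of laws. For $\mu>0$ and $0\le\theta\le1$, put $m=(\mu-1/2)_+$, $u=m+\theta$ and
\[
\nu_{\mu,\theta}=\alpha L_u+(1-\alpha-\beta)\delta_u+\beta R_u,
\]
where
\[
(\alpha,\beta)=
\begin{cases}
\Big(1-\dfrac{2\mu}{1+u},\ \dfrac{2\mu(1-u)}{1+u}\Big),&\mu\le1/2,\\[3mm]
\Big(\dfrac{\theta^2}{u(1+u)},\ 1-2\theta+\dfrac{2\theta^2}{1+u}\Big),&\mu>1/2,\ u\le1,\\[3mm]
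\big(\theta^2,\ (1-\theta)^2\big),&u>1 .
\end{cases}
\]
The three weights are nonnegative, and the law depends continuously on $\theta$. Direct substitution gives
\begin{equation}\label{mom}
\int t\,d\nu_{\mu,\theta}=\mu,\qquad\int(t-m)(t-m-1)\,d\nu_{\mu,\theta}=0 .
\end{equation}

\medskip\noindent\textbf{Theorem 2}
For all $0<p\le1<q$,
\begin{equation}\label{K}
K_{p,q}=\sup_{\mu>0,\ 0\le\theta\le1}\big(\|\nu_{\mu,\theta}\|_q-\|\nu_{\mu,\theta}\|_p\big)<\infty .
\end{equation}
If $q\le2$, it suffices to take $\theta=1$. If $p=1$ and $q\ge2$, it suffices to take $\theta=0$.

\medskip\noindent\textbf{[Proof]}
Write $\nu=\nu_{\mu,\theta}$. Each absolute central moment of $\nu$ is bounded uniformly in $\mu$ and $\theta$. Hence $\int(t/\mu)^s\,d\nu=1+O(\mu^{-2})$ as $\mu\to\infty$, for each $s>0$, and the supremum is finite.

(1) The lower bound.

By Lemma 4, it suffices to show that $\nu$ is admissible. By continuity, we may assume that $0<\theta<1$. Put $Q(t)=(t-m)(t-m-1)$. The translate $W=\theta\delta_u+(1-\theta)R_u$ of $W_\theta$ is admissible and satisfies $\int Q\,dW=0$. Write
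\[
\nu=\frac{\beta}{1-\theta}\,W+(\alpha L_u+\kappa\delta_u).
\]
By (\ref{mom}), the integral of $Q$ against the second summand is $0$. We have $Q(u)<0$, while $\int Q\,dL_u$ is $m(m+1)$ for $u\le1$ and $(1-\theta)^2$ for $u>1$. Hence $\kappa\ge0$.

Both $L_u$ and $\delta_u$ fit $u-1$. So the second summand, if nonzero, is admissible after normalization. It fits $m$, as does $W$. Thus $\nu$ is admissible.

(2) The upper bound.

Let $x\ge0$ have spread at most $1$ and mean $\mu>0$. We look for a $\theta$ such that both
\[
\text{(i)}\quad\E x^q\le\int t^q\,d\nu,\qquad\qquad\text{(ii)}\quad\E x^p\ge\int t^p\,d\nu .
\]
Let $G^*,H^*$ be the analogues of $G,H$ for $\nu$. By construction, $e^{2t}G^*(t)$ is constant on $[u,\infty)$ and $H^*/h$ is constant on $(0,u]$. Lemma 2 therefore gives two rules:
\begin{itemize}
\item If $G\le G^*$ at some $t\ge u$, then $G\le G^*$ on $[t,\infty)$.
\item If $H\le H^*$ at some $t\in[0,u]$, then $H\le H^*$ on $[0,t]$.
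\end{itemize}
Also $\E x^2\le\int t^2\,d\nu$. This follows from (\ref{mom}), together with Lemma 1 if $\mu\le1/2$ and the bound $\Var x\le1/4$ otherwise. Since the means agree,
\begin{equation}\label{sum}
G+H\le G^*+H^* .
\end{equation}
For $z>0$ and a linear combination $\phi$ of $t^p$ and $t^q$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{split}
\E\phi(x)={}&\phi(z)+\phi'(z)(\mu-z)+\tfrac12\phi''(z)\big(G(z)+H(z)\big)\\
&+\frac12\int_z^\infty\phi'''G\,dt-\frac12\int_0^z\phi'''H\,dt .
\end{split}
\end{equation}
The last integral converges because $H(t)\le t^2$. The same formula holds for $\nu$.

For $\theta=1$, we have $G^*=0$ on $[u,\infty)$. By (\ref{sum}) and the second rule, $H\le H^*$ everywhere. Apply (\ref{taylor}) with $z$ larger than $u$ and all entries of $x$. The choice $\phi=-t^p$ gives (ii). If $q\le2$, the choice $\phi=t^q$ gives (i).

For $\theta=0$, we have $H^*=0$ on $[0,u]$. By (\ref{sum}) and the first rule, $G\le G^*$ on $[0,\infty)$. This gives (i) for $q\ge2$, because $\E x^2=G(0)$ and
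\begin{equation}\label{q}
\E x^q=\frac{q(q-1)(q-2)}2\int_0^\infty t^{q-3}G(t)\,dt\qquad(q>2).
\end{equation}
If $p=1$, then (ii) is automatic.

It remains to treat $p<1$ and $q>2$. For each $\theta$, there is $z\ge0$ with
\[
H\le H^*\ \text{on }(0,z),\qquad G\le G^*\ \text{on }(z,\infty).
\]
If $H(u)\le H^*(u)$, take the least $z\ge u$ with $G(z)\le G^*(z)$; it exists because $G$ vanishes eventually. Otherwise, take the greatest $z\in[0,u]$ with $H(z)\le H^*(z)$. In both cases the assertion follows from (\ref{sum}) and the two rules.

If $z=0$, then (\ref{q}) gives (i). If $z>0$, choose $\lambda>0$ so that $\phi=t^q-\lambda t^p$ has $\phi'''(z)=0$. This function is convex, and $\phi'''$ is negative before $z$ and positive after $z$. By (\ref{sum}) and (\ref{taylor}), $\E\phi(x)\le\int\phi\,d\nu$. So at least one of (i) and (ii) holds.

Thus the sets of $\theta$ satisfying (i) and (ii) cover $[0,1]$. They are closed, and they contain $0$ and $1$, respectively. Since $[0,1]$ is connected, they intersect. $\square$

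\section{Discussions}

The two theorems have the following consequences.

(1) The first condition in (\ref{cond}) says that the extremal vectors of (\ref{zh}) are at most half full. The function $J$ is strictly convex and $J(1)=J(2)=1/2$, so the second condition always holds for $q\le2$. For $q=2$, inequality (\ref{main}) therefore holds exactly when $p\ge p_0=0.316\ldots$, where $(p_0/2)^{2p_0/(2-p_0)}=1/2$. This includes $p=1/3$, $1/2$ and $2/3$. For $p=1$, it holds exactly when $q\le2$.

(2) Formula (\ref{K}) simplifies on the two families that extend the Cai--Wang--Xu case. If $q\le2$ and $a>1/2$, then
\[
K_{p,q}=\sup_{u>1}\big(\|L_u\|_q-\|L_u\|_p\big).
\]
If $p=1$ and $q\ge2$, the bound $\|m+Z\|_q\le m+\|Z\|_q$ reduces the supremum to $\mu\le1/2$, and
\[
K_{1,q}=\frac12\max_{0\le w\le1}\Big[\big(w\,\Gamma(q+1)\big)^{1/q}-w\Big].
\]
For example, $K_{1,3}=\sqrt2/3$, while $c_{1,3}=2/(3\sqrt3)$.

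(3) Sparse arrays do not need the first condition in (\ref{cond}). Let $x\ge0$ have $k\le n/2$ nonzero entries. The Cauchy--Schwarz inequality gives $\mu^2\le\E x^2/2$, so $\mu^2\le\Var x\le v(x)^2/4$. Hence (\ref{small}) applies, and (\ref{main}) holds for such arrays whenever $0<p\le1<q\le2$. Lemma 1 also gives $\|x\|_2^2\le v(x)\|x\|_1$, and therefore
\[
\|x\|_2\le\sqrt k\;v(x),\qquad\|x\|_1\le k\,v(x).
\]

(4) By (\ref{es}), whenever (\ref{cond}) holds we have
\begin{equation}\label{bd}
\|x\|_{\bar q}-\|x\|_{\bar p}\le c_{p,q}\,\sigma(x).
\end{equation}
The constant is optimal already for $d=1$, and the case $q=2$ gives (\ref{tensor}). Some restriction on the exponents is needed in (\ref{bd}). The $6\times6$ array $x_{ij}=1_{i=1}+1_{j=1}$ has $\sigma(x)=\sqrt2$ and
\[
\|x\|_{\bar8}-\|x\|_{\bar1}=\Big(\frac{266}{36}\Big)^{1/8}-\frac13>0.95>\sqrt2\,c_{1,8}.
\]
We have proved that (\ref{cond}) is necessary for (\ref{main}), but we do not claim that it is necessary for the weaker inequality (\ref{bd}).

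\section{Conclusion}

The range in the $\ell_p$--$\ell_q$ inequality can be replaced by the spread of an array, with the same constant and the same extremal signals, exactly under the two conditions (\ref{cond}). For all $0<p\le1<q$, the best constant is the supremum of an explicit function of two variables. Under (\ref{cond}), we also obtain a sharp inequality for arrays with bounded differences, independent of the number of axes. Finding the full set of exponents for that weaker inequality remains open.

\end{document}
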